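\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\SRad}{\mathrm{Rad}^{\mathbf{seq}}}
\newcommand{\Rol}{R^{\mathbf{ol}}}
\newcommand{\Rtr}{R^{\mathbf{tr}}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Online Lipschitz Regression Matches Transductive Regret\\ on Every Metric Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much an online learner gains from knowing its examples in advance when it competes with all bounded Lipschitz functions on a metric space. Chaining limits the gain to a factor logarithmic in the horizon, and fat-shattering dimensions are too coarse to determine the regret up to a constant. We show that the gain is at most a universal constant, for both the absolute loss and the square loss. The constant does not depend on the space, the Lipschitz constant, or the horizon, and no doubling condition is needed. The main step shows that the sequential and classical worst-case Rademacher complexities of the Lipschitz class are always equivalent. As a consequence, on every compact metric space, empirical measures of adaptively drawn samples converge in Wasserstein distance as fast as those of worst-case i.i.d.\ samples.
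\end{abstract}

\section{Introduction}
In online regression, a learner and an adversary play for $T$ rounds. In round $t$ the learner sees an example $x_t\in\X$, predicts $\widehat y_t\in[0,1]$, and then sees a label $y_t\in[0,1]$. Its regret against a class $\F\subset[0,1]^\X$ is
\[\sum_{t=1}^T\ell(\widehat y_t,y_t)-\inf_{f\in\F}\sum_{t=1}^T\ell(f(x_t),y_t).\]
We write $\Rol(T,\F)$ for the minimax expected regret. We write $\Rtr(T,\F)$ for its \emph{transductive} counterpart, in which $x_1,\ldots,x_T$ are announced before the first round. The ratio of the two measures the worst-case value of perfect predictions about future examples.

Raman, Xie, and Zhou \cite{RXZ} showed that this value can be very large. Functions of bounded variation, for instance, are learnable transductively but not online. For Lipschitz functions, they remark that their bound gives essentially no improvement, because the fat-shattering dimension and its sequential version roughly agree. This comparison ignores logarithmic factors, and such factors do occur in the regret.

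\begin{example}\label{ex}
Consider the $1$-Lipschitz functions into $[0,1]$ on two spaces. The first is $[0,1]^2$. The second is $\{1,2,3,4\}^{\mathbb N}$, where strings with longest common prefix of length $j$ are at distance $2^{-j}$. On both spaces, both dimensions are $\Theta(\alpha^{-2})$ at scale $\alpha$. Under the absolute loss, the transductive regret on the square is $\Theta(\sqrt{T\log T})$ (Corollary~\ref{cor:plane}). On the strings it is $\Omega(\sqrt T\log T)$. Indeed, the class contains $\sum_{j\ge1}2^{-j}s_j(x)$ for arbitrary binary functions $s_j$ of the first $j$ letters, and on evenly spread examples with random labels, each $j\le\log_4T$ contributes $\Omega(\sqrt T)$.
\end{example}

The regret thus depends on how well a single Lipschitz function can fit noise at many scales at once. An online adversary chooses where to sample after seeing the noise so far, so it might be able to align the scales better than any fixed sequence can. This leads to our question:
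\begin{center}
\emph{Are there metric spaces on which knowing the future examples improves the regret of Lipschitz regression by more than a constant factor?}
\end{center}

\subsection{Our Results}
The answer is no.

\begin{theorem}[Combining Theorems~\ref{thm:rad}, \ref{thm:abs}, and \ref{thm:sq}]\label{thm:main}
There is a universal constant $C$ with the following property. Let $\X$ be any metric space, let $L>0$, and let $\F$ be the class of all $L$-Lipschitz functions $\X\to[0,1]$. For every $T$, the sequential Rademacher complexity of $\F$ is at most $C$ times its worst-case Rademacher complexity. Moreover, under both the absolute loss and the square loss,
\[\Rtr(T,\F)\le\Rol(T,\F)\le C\cdot\Rtr(T,\F).\]
\end{theorem}

In the learning-augmented model of \cite{RT,RXZ}, a learner that ignores its Predictor therefore matches, up to a constant, the best worst-case guarantee available with a Predictor that never errs. Since the metric is arbitrary, the theorem also covers H\"older classes of exponent at most one.

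The best general comparison we know of in earlier work loses a factor $O(\log T)$. It comes from sequential chaining \cite{RSTa,RSTb}, which sums $O(\log T)$ scales, each at most a constant times the Rademacher complexity. Example~\ref{ex} shows that no formula in terms of the order of the packing numbers gives the regret up to a constant. Our proof compares the two settings directly, without evaluating either.

It matters that $\F$ contains all Lipschitz functions. The ramp functions of slope $M$ in \cite{RXZ} are mixtures of thresholds, so their transductive regret under the absolute loss is $O(\sqrt T)$. They realize $\Omega(M)$ thresholds on a grid, so their online regret is $\Omega(\sqrt{T\log M})$ for $T\ge\log_2M$ \cite{BPS}. For subclasses, the ratio is unbounded even on $[0,1]$.

We give two applications. Adaptive sampling does not worsen the worst-case Wasserstein rate of empirical measures on any compact metric space (Corollary~\ref{cor:w}). On $[0,1]^2$, the online regret is $\Theta(\sqrt{T\log T})$ for both losses (Corollary~\ref{cor:plane}), where the bounds of \cite{RS,LGW} are $O(\sqrt T\log T)$.

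\subsection{Related Work}
\paragraph{Knowledge of future examples.}
Transductive online learning originates in \cite{BKM}; see \cite{HMS} for classification and \cite{RXZ} for regression. Weaker forms of advance knowledge include Predictors \cite{RT,RXZ}, simulators \cite{VSGR}, and random previews \cite{LS}. These works replace sequential complexity by statistical complexity through side information. We show that Lipschitz classes need none.

\paragraph{Online nonparametric regression.}
Learners for Lipschitz classes appear in \cite{HM,GG,CGGG,LGW}. Rakhlin and Sridharan \cite{RS} observed that online and statistical rates agree up to logarithmic factors when the corresponding entropies agree. Block, Dagan, and Rakhlin \cite{BDR} determined the sequential Rademacher complexity of classes with sequential fat-shattering dimension at most $c\alpha^{-p}$, $p<2$, up to constants depending on $c$ and $p$.

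\paragraph{Sequential versus classical complexity.}
Rakhlin, Shamir, and Sridharan \cite{RSS} gave a sufficient condition for the two Rademacher complexities to be equivalent. For linear classes, equivalence also follows from the UMD property of the norm \cite{FRS}. Here the relevant norm is the transportation cost. For tree metrics it is an $\ell_1$ norm and the comparison is easy, but already for the plane it does not embed in $L_1$ \cite{NS}. On Euclidean cubes, the Fourier method of Bobkov and Ledoux \cite{BL} handles dependent samples, and it could also be used for the upper bound in Corollary~\ref{cor:plane}.

\paragraph{Techniques.}
We follow the pattern of the Calder\'on--Zygmund and Whitney decompositions \cite{Stein}. Modifying a test function on a small set is also a step in the matching lower bound of \cite{AST}. Comparing an adaptive sample of bounded density with a larger independent one is familiar from smoothed analysis \cite{HRS}. The main new ingredients are Lemmas~\ref{lem:sparse} and \ref{lem:select}, which deal with the region where the density is large.

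\section{Preliminaries}
We write $A\lesssim B$ if $A\le CB$ for a universal constant $C$. Logarithms are natural, and $\sigma_t$ denotes independent uniform signs. For a finitely supported signed measure $z$, let $\ip zf=\sum_xz(x)f(x)$. Replacing the metric $d$ by $\min\{Ld,1\}$ does not change the class, so we assume that $d\le1$ and
\[\F=\{f:\X\to[0,1]\ :\ f\text{ is $1$-Lipschitz}\}.\]
This class is closed under pointwise maxima and minima. Every such function on a subset of $\X$ extends to a member of $\F$. A set is \emph{$r$-separated} if its distinct points are at distance at least $r$.

\subsection{Rademacher Complexities}
For a class $\mathcal H$ we use the unnormalized quantities
\[\Rad(T,\mathcal H)=\sup_{x_{1:T}}\E\sup_{f\in\mathcal H}\sum_{t=1}^T\sigma_tf(x_t),\qquad
\SRad(T,\mathcal H)=\sup_{\mathbf x}\E\sup_{f\in\mathcal H}\sum_{t=1}^T\sigma_tf(\mathbf x_t(\sigma_{1:t-1})),\]
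where $\mathbf x$ ranges over $\X$-valued trees. The first is nondecreasing and subadditive in $T$, so $\Rad(n,\mathcal H)\le(1+n/T)\Rad(T,\mathcal H)$. The second yields a deterministic learner.

\begin{lemma}[See \cite{RSS}]\label{lem:learner}
If $\mathcal H\subset[0,\alpha]^\X$, there is an online rule $\widehat y_t\in[0,\alpha]$ such that $\sum_ts_t(f(x_t)-\widehat y_t)\le\SRad(T,\mathcal H)$ for all $f\in\mathcal H$ and all $s_t\in[-1,1]$, where $s_t$ is revealed after $\widehat y_t$.
\end{lemma}
\begin{proof}
Let $\Psi_t(z)$ be the supremum, over trees of depth $T-t$, of $\E\sup_f[\ip zf+\sum_i\sigma_if(\mathbf x_i)]$. With $z=\sum_{i<t}s_i\delta_{x_i}$, predict $\widehat y_t=\frac12[\Psi_t(z+\delta_{x_t})-\Psi_t(z-\delta_{x_t})]$. The convex function $s\mapsto\Psi_t(z+s\delta_{x_t})-s\widehat y_t$ has equal values at $\pm1$, and they are at most $\Psi_{t-1}(z)$. Now sum over $t$.
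\end{proof}

\subsection{Probabilistic Tools}
We use three classical inequalities.
\begin{itemize}
\item Khintchine: $\E|\sigma_1+\cdots+\sigma_n|\ge\sqrt{n/2}$.
\item Hardy: $\sum_n(\frac1n\sum_{i\le n}u_i)^2\le4\sum_nu_n^2$ for real $u_n$.
\item Sudakov--Fernique: if two finite centered Gaussian families satisfy $\E(X_i-X_j)^2\le\E(Y_i-Y_j)^2$ for all $i,j$, then $\E\max_iX_i\le\E\max_iY_i$.
\end{itemize}
We also use a standard bound on selection bias, where $H$ is Shannon entropy.

\begin{lemma}[Cf.\ \cite{RZ}]\label{lem:entropy}
If finitely many variables $X_i$ satisfy $\E e^{X_i}\le1$, then $\E X_I\le H(I)$ for every random index $I$.
\end{lemma}
\begin{proof}
With $p_i=\Pr[I=i]$, Jensen's inequality gives $\E[X_I+\log p_I]\le\log\E\sum_ip_ie^{X_i}\le0$.
\end{proof}

\section{Sequential Rademacher Complexity of Lipschitz Classes}
This section proves the following theorem.

\begin{theorem}\label{thm:rad}
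For every metric space and every $T$, we have $\SRad(T,\F)\lesssim\Rad(T,\F)$.
\end{theorem}

We first prove a Gaussian version. Until the proof of Theorem~\ref{thm:rad} in Section~\ref{sec:finish}, the space $\X$ is finite. Let $\Phi(z)=\max_{f\in\F}\ip zf$, which is nonnegative and sublinear. For a measure $m$ on $\X$, let $W_m=\sum_x\sqrt{m(x)}\,g_x\delta_x$, with independent standard Gaussians $g_x$.

\begin{definition}
A \emph{design} of length $T$ is a sequence $(x_t,\gamma_t)_{t\le T}$ adapted to a filtration $(\mathcal G_t)$, where $x_t\in\X$ is $\mathcal G_{t-1}$-measurable and $\gamma_t$ is a standard Gaussian independent of $\mathcal G_{t-1}$. Its \emph{sum} is $Z=\sum_t\gamma_t\delta_{x_t}$, and its \emph{occupation measure} is $\mu=\frac1T\E\sum_t\delta_{x_t}$. Let
\[V=\sup_{T,\ \text{designs}}\frac{\E\Phi(Z)}{\sqrt T},\qquad G=\max_{m(\X)=1}\E\Phi(W_m).\]
\end{definition}

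Note that $G>0$ and that $\E\Phi(W_m)\le G\sqrt{m(\X)}$ for every $m$. Also $V\le\sqrt{|\X|}<\infty$, because $\Phi(Z)\le\|Z\|_1$.

\begin{theorem}\label{thm:gauss}
On every finite metric space, $V\lesssim G$.
\end{theorem}

\paragraph{Overview of the proof.}
We give each point a capacity equal to a large multiple of its expected number of visits, and reroute any excess to the nearest point with room. The rerouted sum is dominated by a nonadaptive one. The points that fill up form a random set of small occupation measure. On this set we replace the maximizing function by an interpolation of its values on a Whitney net. The change has small support, so it accounts for at most half of $V$ (Section~\ref{sec:sparse}). The interpolated function has few parameters, so rerouting affects it little, except that we must pay for describing the random net. Section~\ref{sec:select} bounds this description cost by $O(G^2)$. Altogether we get $V\le V/2+O(G)$.

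\subsection{Functions with Small Support}\label{sec:sparse}

\begin{lemma}\label{lem:sparse}
Let $K\ge2$ be an integer, and consider a design of length $T\ge K$. Let $u$ be a random element of $\F$, arbitrarily dependent on the design, with $\mu(\{u\ne0\})\le K^{-2}$ almost surely. Then $\E\ip Zu\le4V\sqrt{T/K}$.
\end{lemma}
\begin{proof}
We first show that every fixed set $S$ with $\mu(S)\le1/K$ satisfies
\begin{equation}\label{eq:restrict}
\E\Phi(Z\mathbf 1_S)\le3V\sqrt{T/K}.
\end{equation}
Let $N$ be the number of visits to $S$, and group these visits into consecutive blocks of $n=\lceil T/K\rceil$. The visit times are predictable. Hence, conditionally on the past at its start, a block is a stopped design of length $n$. By Jensen's inequality, completing it with extra steps can only increase the expectation of $\Phi$, so it contributes at most $V\sqrt n$. The expected number of blocks started is at most $1+\E N/n\le2$. Since $n\le2T/K$, \eqref{eq:restrict} follows.

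Now take independent copies $(Z_i,u_i)$ for $i\le K$. Let $u^*=\max_iu_i$ and $v_i=\max_{k\ne i}u_k$, so that
\[u^*=u_i+v_i-\min\{u_i,v_i\}.\]
By independence, $\E\ip{Z_i}{v_i}=0$. The function $\min\{u_i,v_i\}$ lies in $\F$. It is supported in $\{v_i\ne0\}$, a set that is independent of $Z_i$ and has measure at most $1/K$. Therefore \eqref{eq:restrict} gives
\[\E\ip{Z_i}{u^*}\ge\E\ip Zu-3V\sqrt{T/K}.\]
Running the copies one after another gives a design of length $KT$. Since $u^*\in\F$, we have $\sum_i\E\ip{Z_i}{u^*}\le V\sqrt{KT}$. The two bounds prove the lemma.
\end{proof}

\subsection{The Entropy of a Random Packing}\label{sec:select}

\begin{definition}
A \emph{system} is a finite set of pairs $a=(c_a,r_a)$, with $c_a\in\X$ and $r_a\in\{1,\frac12,\frac14,\ldots\}$, in which distinct pairs of the same radius $r$ have centers at distance at least $r$. Let $B(a,\beta)=\{x:d(x,c_a)<\beta r_a\}$. Nonnegative weights $(w_a)$ form a \emph{$\beta$-packing} if $\sum_{a:\,x\in B(a,\beta)}w_a\le1$ for all $x$. Let
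\[\Ent(w)=\sum_ar_a^2\,w_a\log(e/w_a).\]
\end{definition}

\begin{lemma}\label{lem:select}
Every $\frac12$-packing $w$ of a system satisfies $\Ent(w)\lesssim G^2$.
\end{lemma}
\begin{proof}
Let $E$ be the supremum of $\Ent(w)$ over all systems and all their $\frac12$-packings. Then $0<E\le\frac43|\X|$. Dividing all radii by $8$ shows that every $\frac1{16}$-packing $q$ has $\Ent(q)\le64E$. Choose a system and a $\frac12$-packing with $\Ent(w)\ge E/2$. Delete the zero weights and the lighter of the two parity classes of $\log_2r_a$. Now $\Ent(w)\ge E/4$, and all ratios of radii are powers of $4$.

\emph{Step 1: choosing a measure.} Let $I_a=B(a,\frac1{16})$, and let $q$ maximize the concave function $\sum_ar_a^2q_a\log(e^2/q_a)$ over the $\frac1{16}$-packings of this system. The slope at zero is infinite, so $0<q_a\le1$ for all $a$. Let $m(x)\ge0$ be the Lagrange multiplier of the constraint at $x$. Stationarity and complementary slackness give
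\begin{equation}\label{eq:kkt}
m(I_a)=r_a^2\log(e/q_a),\qquad m(\X)=\sum_aq_a\,m(I_a)=\Ent(q)\le64E.
\end{equation}

\emph{Step 2: a Gaussian comparison.} Call a subset $A$ of the system \emph{spread} if the balls $B(a,\frac14)$, $a\in A$, are disjoint. For such $A$, the functions
\[\varphi_A=\max_{a\in A}\big(r_a/8-d(\cdot,c_a)\big)_+,\qquad\chi_A=\max_{a\in A}\big(r_a/4-d(\cdot,c_a)\big)_+\]
lie in $\F$ (an empty maximum is zero). Let $A,A'$ be spread, let $a\in A\setminus A'$, and let $x\in I_a$. We claim that
\[\max\{|\varphi_A(x)-\varphi_{A'}(x)|,\ |\chi_A(x)-\chi_{A'}(x)|\}\ge r_a/32.\]
Since $\varphi_A(x)>r_a/16$, this is clear unless some $b\in A'$ has $r_b/8-d(x,c_b)>r_a/32$. In that case $r_b>r_a/4$, and $r_b\ne r_a$ by separation, so $r_b\ge4r_a$. Then $\chi_{A'}(x)\ge r_b/8\ge r_a/2$, whereas $\chi_A(x)\le r_a/4$ because $A$ is spread. This proves the claim.

Each point lies in at most two sets $I_a$ with $a\in A\triangle A'$. Hence
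\[\sum_{a\in A\triangle A'}r_a^2\,m(I_a)\lesssim\|\varphi_A-\varphi_{A'}\|_{L_2(m)}^2+\|\chi_A-\chi_{A'}\|_{L_2(m)}^2.\]
Let $(g_a)$ be independent standard Gaussians, and let $W'_m$ be an independent copy of $W_m$. By Sudakov--Fernique and \eqref{eq:kkt},
\begin{equation}\label{eq:sf}
\E\max_{A\text{ spread}}\sum_{a\in A}g_ar_a^2\sqrt{\log(e/q_a)}\ \lesssim\ \E\max_A\big[\ip{W_m}{\varphi_A}+\ip{W'_m}{\chi_A}\big]\ \lesssim\ G\sqrt E.
\end{equation}

\emph{Step 3: choosing a spread set.} Mark $a$ if $g_a\ge\tau_a$, where $\Pr[g_a\ge\tau_a]=w_a/4$. Then $\tau_a\gtrsim\sqrt{\log(e/w_a)}$. Keep a marked $a$ unless some other marked $b$ has $r_b\ge r_a$ and $c_a\in B(b,\frac12)$. The kept set is spread. Since $w$ is a $\frac12$-packing, a marked pair is kept with conditional probability at least $3/4$. So the left side of \eqref{eq:sf} is at least a constant times
\begin{equation}\label{eq:lower}
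\sum_ar_a^2w_a\sqrt{\log(e/w_a)\log(e/q_a)}.
\end{equation}
If $w_a\le2^{-20}q_a^2$, then $w_a\log(e/w_a)\le2\sqrt{w_a}\le2^{-9}q_a$. Such pairs contribute at most $2^{-9}\Ent(q)\le E/8$ to $\Ent(w)$. The remaining pairs contribute at least $E/8$, and they satisfy $\log(e/q_a)\gtrsim\log(e/w_a)$. Thus \eqref{eq:lower} is $\gtrsim E$, and \eqref{eq:sf} gives $E\lesssim G\sqrt E$.
\end{proof}

\subsection{Rerouting a Design}
Set $K=2^{10}$ and fix a design. Splitting each step into $k$ steps at the same point, whose Gaussians sum to $\sqrt k\gamma_t$, preserves $\E\Phi(Z)/\sqrt T$. We may therefore assume that $T\ge\max\{K,|\X|\}$.

\paragraph{The net tree.}
Let $r_j=2^{-j}$, and choose $J$ so that all nonzero distances are at least $16r_J$. For $0\le j\le J$, fix a maximal $r_j$-separated set $N_j$; in particular $N_J=\X$. The \emph{nodes} of level $j$ are the pairs $(c,r_j)$ with $c\in N_j$, and together all nodes form a system. Give each node of level $j\ge1$ a parent of level $j-1$ whose center is within $r_{j-1}$ of its own. We count a node among its own ancestors, and we identify a point with its node of level $J$. If $b$ is an ancestor of $a$, then $d(c_a,c_b)\le2r_b$.

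\paragraph{The rerouting rule.}
Give each point $x$ a capacity of $\kappa(x)=\lfloor K^2T\mu(x)\rfloor+1$ slots. At time $t$, do the following.
\begin{enumerate}
\item Let $x'_t$ be a nearest point to $x_t$ that has a free slot, and fill that slot. Break ties by a fixed order.
\item If $x'_t=x_t$, let $\pi_t=\delta_{x_t}$.
\item Otherwise, call $t$ \emph{rerouted}. Let $a_t$ be the ancestor of $x_t$ with $4r_{a_t}\le d(x_t,x'_t)<8r_{a_t}$. Let $\pi_t$ be the average of $\delta_{x'_s}$ over the rerouted times $s\le t$ with $a_s=a_t$.
\end{enumerate}
These objects depend only on $x_{1:t}$, so they are predictable. For rerouted $t$, the measure $\pi_t$ is supported within distance $10r_{a_t}$ of $c_{a_t}$.

Let $U$ be the set of points that still have a free slot at the end. It is nonempty because there are more than $T$ slots. Let $h=d(\cdot,U)$. Only $T$ slots are filled, and the points of $U$ are available throughout, so
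\begin{equation}\label{eq:U}
\mu(\X\setminus U)\le K^{-2},\qquad h(x_t)\ge d(x_t,x'_t)\quad\text{for all }t.
\end{equation}

\begin{lemma}\label{lem:dom}
The rerouted sum $Z'=\sum_t\gamma_t\pi_t$ satisfies $\E\Phi(Z')\lesssim G\sqrt T$.
\end{lemma}
\begin{proof}
Apply Hardy's inequality separately at each node. For every $u\in\mathbb R^\X$, it gives
\[\sum_t\ip{\pi_t}u^2\le4\sum_tu(x'_t)^2\le4\sum_x\kappa(x)u(x)^2.\]
So the random matrix $4\,\mathrm{diag}(\kappa)-\sum_t\pi_t\pi_t^\top$ is positive semidefinite. Conditionally on the design, let $Z''$ be a centered Gaussian vector with this covariance. By predictability, $\E\exp(\ip{Z'}u-\frac12\sum_t\ip{\pi_t}u^2)=1$. Hence $\E\exp\ip{Z'+Z''}u=\exp(2\sum_x\kappa(x)u(x)^2)$, which means that $Z'+Z''$ has the law of $W_{4\kappa}$. Jensen's inequality now gives $\E\Phi(Z')\le\E\Phi(W_{4\kappa})\le2G\sqrt{(K^2+1)T}$.
\end{proof}

\paragraph{Whitney nodes.}
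A node $b$ is a \emph{Whitney node} if $h(c_b)\ge16r_b$ and no proper ancestor of $b$ has this property. Such a node has a parent, as $h\le1$, and comparison with the parent gives $h(c_b)<34r_b$. Every point outside $U$ has a Whitney ancestor.

A rerouted time $t$ is \emph{deep} if $a_t$ has a Whitney ancestor, and \emph{shallow} otherwise. In the second case we also call the node $a_t$ shallow. By \eqref{eq:U}, a shallow node $a$ satisfies $2r_a\le h(c_a)<16r_a$. Thus all Whitney nodes and all shallow nodes belong to the random set
\[\mathcal A=\{a:2r_a\le h(c_a)\le34r_a\}.\]
Let $w_a=\Pr[a\in\mathcal A]$. If $a\in\mathcal A$ and $x\in B(a,\frac12)$, then $1.5r_a<h(x)<34.5r_a$. For a given $x$, this allows at most five levels, and one node per level. So $w/5$ is a $\frac12$-packing, and Lemma~\ref{lem:select} gives
\begin{equation}\label{eq:ent}
\Ent(w)\le5\,\Ent(w/5)\lesssim G^2.
\end{equation}

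\paragraph{The interpolated function.}
Let $f\in\F$ be a measurable maximizer of $\ip Z\cdot$, and let $P$ be the set of centers of Whitney nodes. Define
\begin{equation}\label{eq:fbar}
\bar f(x)=\min_{p\in U\cup P}\big[f(p)+3d(x,p)\big].
\end{equation}
Then $\bar f$ is $3$-Lipschitz, $f\le\bar f\le4$, and $\bar f=f$ on $U$. In particular, $\bar f/4$ and $(\bar f-f)/4$ lie in $\F$.

\subsection{Upper Bounds on the Cost of Rerouting}
We now bound $\E\ip{Z-Z'}{\bar f}$. For deep $t$, let $b_t$ be the unique Whitney ancestor of $a_t$, and let $D_t=\delta_{x_t}-\pi_t$. For shallow $t$, let $b_t=a_t$ and $D_t=\delta_{x_t}-\delta_{c_{a_t}}$. Then
\begin{equation}\label{eq:split}
\ip{Z-Z'}{\bar f}=\underbrace{\sum_{t\text{ rerouted}}\gamma_t\ip{D_t}{\bar f}}_{\Sigma_1}+\underbrace{\sum_{t\text{ shallow}}\gamma_t\ip{\delta_{c_{a_t}}-\pi_t}{\bar f}}_{\Sigma_2}.
\end{equation}
In both cases, $D_t$ is a difference of two probability measures supported within $12r_{b_t}$ of $c_{b_t}$. The next lemma shows that $\ip{D_t}{\bar f}$ depends only on nearby Whitney nodes of comparable size.

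\begin{lemma}\label{lem:local}
Let $t$ be rerouted, let $b=b_t$, and let $x$ be in the support of $D_t$. Every minimizer $p$ in \eqref{eq:fbar} is the center of a Whitney node within five levels of $b$, and $d(p,c_b)\le35r_b$.
\end{lemma}
\begin{proof}
We have $2r_b\le h(x)\le46r_b$. For deep $t$ this follows from $16r_b\le h(c_b)<34r_b$. For shallow $t$ it follows from $2r_b\le h(c_b)<16r_b$ and \eqref{eq:U}.

Let $e$ be the Whitney ancestor of $x$, so that $d(x,c_e)\le2r_e\le h(x)/7$. Since $f$ is $1$-Lipschitz,
\[f(x)+2d(x,p)\le\bar f(x)\le f(c_e)+3d(x,c_e)\le f(x)+4d(x,c_e).\]
Hence $d(x,p)\le h(x)/2$. It follows that $d(p,c_b)\le35r_b$ and $r_b\le h(p)\le69r_b$. In particular $p\notin U$, so $p$ is the center of a Whitney node. Its radius lies between $h(p)/34$ and $h(p)/16$, which proves the claim about levels.
\end{proof}

\begin{lemma}\label{lem:s1}
For every $\eta>0$, we have $\E\Sigma_1\lesssim\eta T+\Ent(w)/\eta$.
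\end{lemma}
\begin{proof}
Fix a level $j$. Let $\mathcal T_j$ be the set of rerouted times for which $b_t$ has level $j$. Let $H_j$ be the sum of $w_a\log(e/w_a)$ over the nodes within five levels of $j$. Define the random \emph{code} $\Xi$ to be the pair consisting of the set of Whitney nodes within five levels of $j$ and the set of shallow nodes of level $j$. Each node is Whitney, shallow, or neither, and the first two outcomes have total probability at most $w_a$. By subadditivity of entropy, $H(\Xi)\le2H_j$.

\emph{Predictable sequences.} Fix a possible value $\xi=(\mathcal W,\mathcal S)$ of the code, let $P_\xi$ be the set of centers of $\mathcal W$, and fix $v\in\mathbb R^{P_\xi}$. We define a sequence $\psi_t(\xi,v)$ on every sample path, whether or not $\Xi=\xi$ on that path. Call a rerouted time $t$ \emph{$\xi$-active} in either of two mutually exclusive cases:
\begin{itemize}
\item $a_t$ has an ancestor $b\in\mathcal W$ of level $j$, in which case put $D=\delta_{x_t}-\pi_t$;
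\item $a_t\in\mathcal S$, in which case put $b=a_t$ and $D=\delta_{x_t}-\delta_{c_b}$.
\end{itemize}
For $\xi$-active $t$, let
\[\psi_t(\xi,v)=\Big\langle D,\ \min_{p\in P_\xi:\ d(p,c_b)\le35r_j}\big[v_p+3d(\cdot,p)\big]\Big\rangle.\]
Set $\psi_t(\xi,v)=0$ if $t$ is not active or no $p$ qualifies. Both activity and $\psi_t(\xi,v)$ are predictable. Moreover,
\[|\psi_t(\xi,v)|\le72r_j,\qquad|\psi_t(\xi,v)-\psi_t(\xi,v')|\le2\|v-v'\|_\infty.\]
By Lemma~\ref{lem:local}, $\psi_t(\Xi,f|_{P_\Xi})$ equals $\ip{D_t}{\bar f}$ for $t\in\mathcal T_j$, and the $\Xi$-active times are exactly $\mathcal T_j$.

\emph{Counting.} Join two points of $P_\xi$ if they are within $70r_j$. Since $D$ has total mass zero, adding a constant to $v$ on a component of this graph does not change $\psi(\xi,v)$. So the process $\psi(\xi,v)$ is determined by the differences of $v$ along a fixed spanning forest. For $1$-Lipschitz $v$, let $v^k$ be $v$ rounded down to multiples of $2^{-k}r_j$. Each difference of $v^k$ along an edge has at most $140\cdot2^k+3\le2^{k+8}$ possible values. Define
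\[\psi^0=2\psi(\xi,v^0),\qquad\psi^k=2^{k+1}\big(\psi(\xi,v^k)-\psi(\xi,v^{k-1})\big)\quad(k\ge1).\]
Then $\psi(\xi,v)=\sum_{k\ge0}2^{-k-1}\psi^k$ and $|\psi^k_t|\le144r_j$. For fixed $\xi$, the process $\psi^k$ ranges over at most $2^{(2k+16)|P_\xi|}$ predictable processes.

\emph{Selection.} For each of these processes and every $\theta>0$, we have $\E\exp(\theta\sum_t\gamma_t\psi^k_t-\frac{\theta^2}2\sum_t(\psi^k_t)^2)=1$. The one selected by $\xi=\Xi$ and $v=f|_{P_\Xi}$ has entropy at most $H(\Xi)+(2k+16)\E|P_\Xi|\lesssim(k+1)H_j$. For this selection, Lemma~\ref{lem:entropy} with $\theta=\eta/r_j^2$ gives
\[\E\sum_t\gamma_t\psi^k_t\lesssim\eta\,\E|\mathcal T_j|+(k+1)r_j^2H_j/\eta.\]
Sum over $k$ with weights $2^{-k-1}$, and then over $j$. The lemma follows because the sets $\mathcal T_j$ are disjoint and $\sum_jr_j^2H_j\lesssim\Ent(w)$.
\end{proof}

For $\Sigma_2$ we use that a running average changes slowly.

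\begin{lemma}\label{lem:s2}
For every $\eta>0$, we have $\E\Sigma_2\lesssim\eta T+\Ent(w)/\eta$.
\end{lemma}
\begin{proof}
Fix a node $a$ with $w_a>0$, and write $r=r_a$ and $\lambda=\log(e/w_a)$. Let $t_1<\cdots<t_N$ be the rerouted times with $a_t=a$. These times are predictable, so the variables $\gamma_{t_n}$, continued by fresh Gaussians after $n=N$, are i.i.d. Let $S_n$ be their partial sums.

The coefficient $\beta_n=\ip{\delta_{c_a}-\pi_{t_n}}{\bar f}$ is the average of the first $n$ terms of a sequence bounded in absolute value by $30r$. Thus $|\beta_n|\le30r$ and $|\beta_{n+1}-\beta_n|\le60r/(n+1)$. If $2^k\le N<2^{k+1}$, summation by parts gives
\[\sum_{n\le N}\gamma_{t_n}\beta_n\le30r|S_N|+60r\sum_{n<N}\frac{|S_n|}{n+1}\le rQ_k,\qquad Q_k:=90\sum_{i=0}^k\max_{n<2^{i+1}}|S_n|.\]
A shallow node lies in $\mathcal A$, so the contribution of $a$ to $\Sigma_2$ is at most
\[\eta N+\mathbf 1_{a\in\mathcal A}\sum_{k\ge0}(rQ_k-\eta2^k)_+.\]
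By L\'evy's maximal inequality and the triangle inequality for the subgaussian norm, $\Pr[Q_k>s]\le2\exp(-cs^2/2^k)$ for a universal $c>0$. We split the sum according to the size of $\rho_k=c\eta^22^k/r^2$.

If $\rho_k\le\lambda$, we use $\E[\mathbf 1_{a\in\mathcal A}Q_k]\lesssim w_a\sqrt{2^k\lambda}$. These terms sum to $O(r^2w_a\lambda/\eta)$. If $\rho_k>\lambda$, integrating the tail gives $\E(rQ_k-\eta2^k)_+\lesssim(r^2/\eta)e^{-\rho_k}$. These terms sum to $O(r^2e^{-\lambda}/\eta)=O(r^2w_a/\eta)$.

Finally, sum over $a$. The counts $N$ add up to at most $T$.
\end{proof}

\subsection{Completing the Proofs}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Write
\[\Phi(Z)=\ip{-Z}{\bar f-f}+\ip{Z'}{\bar f}+\ip{Z-Z'}{\bar f}.\]
By \eqref{eq:U}, Lemma~\ref{lem:sparse} applies to the design $(x_t,-\gamma_t)$ and the function $(\bar f-f)/4$. So the first term has expectation at most $16V\sqrt{T/K}=V\sqrt T/2$. The second is at most $4\Phi(Z')$, whose expectation is $O(G\sqrt T)$ by Lemma~\ref{lem:dom}. For the third, use \eqref{eq:ent}, \eqref{eq:split}, and Lemmas~\ref{lem:s1} and \ref{lem:s2} with $\eta=G/\sqrt T$, which again gives $O(G\sqrt T)$. Taking the supremum over designs yields $V\le V/2+O(G)$. Since $V$ is finite, $V\lesssim G$.
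\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rad}]
Now let $\X$ be arbitrary, and set $\alpha=3\Rad(T,\F)/T>0$. If $\alpha>1$, the bound $\SRad(T,\F)\le T$ suffices. Otherwise, $T$ points that are $\alpha$-separated would give $\Rad(T,\F)\ge\alpha T/2$, since every $\{0,\alpha\}$-valued function on them extends to $\F$. This is impossible, so there is a maximal $\alpha$-separated set $Y$ with $|Y|<T$. Let $\Phi,V,G$ refer to $Y$.

Moving each example of a tree to a nearest point of $Y$ changes its complexity by at most $\alpha T$. A $Y$-valued tree driven by $\sigma_t=\mathrm{sign}(\gamma_t)$ is a design with $\E[Z\mid\sigma]=\sqrt{2/\pi}\sum_t\sigma_t\delta_{x_t}$. By Jensen's inequality and Theorem~\ref{thm:gauss},
\[\SRad(T,\F)\le\alpha T+\sqrt{\pi/2}\,V\sqrt T\lesssim\Rad(T,\F)+G\sqrt T.\]

It remains to bound $G$. Fix a probability measure $m$ on $Y$, and condition on the magnitudes $|g_x|$ in $W_m$. Let $S_x$ be independent sums of $n_x=\lceil Tm(x)g_x^2\rceil$ signs, so that $\sqrt{Tm(x)}|g_x|\le\sqrt2\,\E|S_x|$. The function $u\mapsto\E\Phi(\sum_x\sigma_xu_x\delta_x)$ is convex and even in each coordinate, hence nondecreasing in each $|u_x|$. Conditionally, Jensen's inequality therefore gives
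\[\sqrt T\,\E\Phi(W_m)\le\sqrt2\,\E\Phi\Big(\sum_xS_x\delta_x\Big)\le\sqrt2\Big(1+\frac1T\sum_xn_x\Big)\Rad(T,\F).\]
Since $\E\sum_xn_x\le T+|Y|\le2T$, we conclude that $G\sqrt T\le3\sqrt2\,\Rad(T,\F)$.
\end{proof}

\section{Minimax Regret of Lipschitz Regression}
We now turn Theorem~\ref{thm:rad} into regret bounds. The inequality $\Rtr\le\Rol$ is immediate. Our learners are deterministic, so the upper bounds also hold against adaptive adversaries.

\subsection{Minimax Regret under the Absolute Loss}
\begin{theorem}\label{thm:abs}
Under the absolute loss, $\Rad(T,\F)\le\Rtr(T,\F)\le\Rol(T,\F)\lesssim\Rad(T,\F)$.
\end{theorem}
\begin{proof}
With labels $y_t=(1+\sigma_t)/2$, every learner has expected loss $T/2$, while $|f(x_t)-y_t|=\frac12-\sigma_t(f(x_t)-\frac12)$. This gives the first inequality. For the last, use Lemma~\ref{lem:learner} with $s_t=\mathrm{sign}(y_t-\widehat y_t)$. Then $|\widehat y_t-y_t|-|f(x_t)-y_t|\le s_t(f(x_t)-\widehat y_t)$, and Theorem~\ref{thm:rad} applies.
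\end{proof}

\subsection{Minimax Regret under the Square Loss}
Under the square loss, the regret can be much smaller than $\Rad(T,\F)$, so we localize. For $0<\alpha\le1$, let $\F_\alpha$ be the class of $1$-Lipschitz functions $\X\to[0,\alpha]$. It is $\alpha$ times the Lipschitz class of the metric $d/\alpha$. Since the constant in Theorem~\ref{thm:rad} is universal,
\begin{equation}\label{eq:loc}
\SRad(T,\F_\alpha)\lesssim\Rad(T,\F_\alpha).
\end{equation}
We need two lower bounds on the transductive regret. As before, $r_j=2^{-j}$.

\begin{lemma}\label{lem:sq}
Let $R=\Rtr(T,\F)$ under the square loss.
\begin{enumerate}
\item[(a)] $R\ge\Rad(T,\F_\alpha)-T\alpha^2$.
\item[(b)] If $N_j$ is $r_j$-separated for $0\le j\le k$, and $n=\sum_j|N_j|\le Tr_k^2$, then $R\ge n/3200$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), use the labels $(1+\sigma_t)/2$. The learner's expected loss is at least $1/4$ per round. For $f\in\F_\alpha$ and $u=f-\alpha/2$, the function $\frac12+u\in\F$ has loss $\frac14-\sigma_tu(x_t)+u(x_t)^2$. Take the best $f$, and then take expectations.

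For (b), keep only the levels in one residue class modulo $8$, chosen so that at least $n/8$ pairs $a=(c,r_j)$ with $c\in N_j$ remain. For each such pair, let
\[\varepsilon_a=\sqrt{r_jr_k}/32,\qquad n_a=1/(r_jr_k),\qquad\phi_a=\varepsilon_a\big(1-2d(\cdot,c)/r_j\big)_+.\]
The functions $\phi_a$ of one level have disjoint supports. Any signed sum of them is a difference of two maxima, so it has Lipschitz constant at most $\frac18\sqrt{r_k/r_j}$. Summing over levels shows that $f_s=\frac12+\sum_as_a\phi_a$ is $1$-Lipschitz with values in $[\frac14,\frac34]$, for all $s_a\in\{-1,0,1\}$.

Present each $c_a$ in a block of $n_a$ rounds, from coarse levels to fine levels. This fixed sequence has length at most $n/r_k^2\le T$. In block $a$, use the labels $p_a+\sigma_t/4$, where
\[p_a=\tfrac12+\sum_{b\text{ before }a}s_b\phi_b(c_a).\]
After the block, let $S_a$ be the sum of its signs, and choose $s_a=\pm1$ with $s_aS_a=|S_a|$. Label any leftover rounds by the final function $f_s$.

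The learner's expected loss in block $a$ is at least $n_a/16$. Let $\Delta_a=f_s(c_a)-p_a$. Finer levels contribute at most $\varepsilon_a/15$ to it, so $s_a\Delta_a\in[\varepsilon_a/2,3\varepsilon_a/2]$. The loss of $f_s$ in the block is $n_a/16-\Delta_aS_a/2+n_a\Delta_a^2$. Since $n_a\varepsilon_a^2=2^{-10}$, Khintchine's inequality shows that each block contributes expected regret at least $2^{-7}/\sqrt2-\frac94\cdot2^{-10}>1/400$.
\end{proof}

The matching upper bound combines the Kolmogorov--Tikhomirov cover \cite{KT} with the two-level aggregation scheme of \cite{CL99}; see also \cite{RS,GG}.

\begin{theorem}\label{thm:sq}
Under the square loss, $\Rol(T,\F)\lesssim\Rtr(T,\F)$.
\end{theorem}
\begin{proof}
Let $R=\Rtr(T,\F)$. Repeating a single random binary label shows that $R\ge1/4$. If $T<2^{17}R$, we are done because $\Rol\le T$. Otherwise, choose $k\ge2$ with $2^{13}R\le Tr_k^2<2^{15}R$, and set $\alpha=4r_k\le1$.

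Take maximal $r_j$-separated sets $N_j$ for $j\le k$. Their total size $n$ is less than $Tr_k^2$. If it were not, Lemma~\ref{lem:sq}(b) applied to subsets would give $R\ge\lfloor Tr_k^2\rfloor/3200>R$. Hence $n\lesssim R$.

Group the functions $f\in\F$ by the values $\lfloor f(c)/r_j\rfloor$ for $c\in N_j$ and $j\le k$. Given the values at the previous level, each has at most six possibilities. So there are at most $6^n$ groups, and functions in one group differ pointwise by at most $3r_k\le\alpha$.

Choose a representative $g$ of each group. For $f$ in that group, $(f-g+\alpha)/2\in\F_\alpha$. Run the rule of Lemma~\ref{lem:learner} for $\F_\alpha$, turn its output $z_t$ into $\widehat y_t=g(x_t)-\alpha+2z_t\in[-1,2]$, and feed it $s_t=(y_t-\widehat y_t)/2$. By convexity, this expert has regret at most $8\SRad(T,\F_\alpha)$ against its group. Clipping its predictions to $[0,1]$ only lowers its loss.

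For the square loss on $[0,1]$, exponentially weighted averaging has regret at most $2\log N$ against $N$ experts \cite[Section 3.3]{CL06}. By \eqref{eq:loc} and Lemma~\ref{lem:sq}(a),
\[\Rol(T,\F)\le2n\log6+8\SRad(T,\F_\alpha)\lesssim R+T\alpha^2\lesssim R.\qedhere\]
\end{proof}

\subsection{Wasserstein Rates and Explicit Bounds}
For a compact metric space $\X$, let $\omega_T(\X)=\sup_\nu\E\,\mathsf W_1(\nu_T,\nu)$. Here $\mathsf W_1$ is the $1$-Wasserstein distance, and $\nu_T$ is the empirical measure of $T$ independent samples from the probability measure $\nu$.

\begin{corollary}\label{cor:w}
Let $X_1,\ldots,X_T$ be any adapted sequence in a compact metric space $\X$, and let $P_t$ be the conditional law of $X_t$ given the past. Then
\[\E\,\mathsf W_1\Big(\frac1T\sum_t\delta_{X_t},\ \frac1T\sum_tP_t\Big)\lesssim\omega_T(\X).\]
If $\X$ has diameter $1$, then $\Rad(T,\F)=\Theta(T\omega_T(\X))$ with universal constants.
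\end{corollary}
\begin{proof}
By scaling, assume that the diameter is $1$. Then $\mathsf W_1(\nu,\nu')=\sup_{f\in\F}\ip{\nu-\nu'}f$. Sequential symmetrization \cite{RSTb} states that $\E\sup_f\sum_t\ip{\delta_{X_t}-P_t}f\le2\SRad(T,\F)$, and this includes the i.i.d.\ case. By Theorem~\ref{thm:rad}, both claims reduce to $\Rad(T,\F)\lesssim T\omega_T$.

Given $x_{1:T}$, draw $T$ independent uniform indices. Let $X'_t$ be the corresponding points and $\nu$ their law. Each index appears with the same probability, which is at least $1/2$. Discard repetitions and average over the indices that appear. By Jensen's inequality,
\[\E\sup_f\sum_t\sigma_tf(x_t)\le2\,\E\sup_f\sum_t\sigma_tf(X'_t)\le2\,\E\sup_f\sum_t\sigma_t\ip{\delta_{X'_t}-\nu}f+2\sqrt T.\]
Splitting the last sum by sign bounds its expected supremum by $2T\omega_T$. Finally, the uniform law on two points at distance $1$ gives $\sqrt T\lesssim T\omega_T$.
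\end{proof}

\begin{corollary}\label{cor:plane}
For the $1$-Lipschitz functions $[0,1]^2\to[0,1]$ and $T\ge2$, both $\Rol$ and $\Rtr$ are $\Theta(\sqrt{T\log T})$, under the absolute loss and under the square loss.
\end{corollary}
\begin{proof}
It is known that $\omega_T([0,1]^2)=\Theta(\sqrt{\log T/T})$; see \cite{AKT} for the uniform law and \cite[Theorem 3]{BL} for the upper bound for all laws. Rescaling the diameter changes $\Rad$ by a constant factor, so $\Rad(T,\F)=\Theta(\sqrt{T\log T})$. Theorem~\ref{thm:abs} settles the absolute loss. Lemma~\ref{lem:learner} with $s_t=y_t-\widehat y_t$ and Theorem~\ref{thm:rad} give the upper bound for the square loss.

For the remaining lower bound, we may assume that $T$ is large. Let $q=\lfloor T^{1/4}\rfloor$ and $\alpha=1/(2q)$, and take $q^2$ squares of side $\alpha$ at mutual distance at least $\alpha$. Functions in $\F_\alpha$ can be chosen independently on these squares. Hence $\Rad(T,\F_\alpha)\ge q^2\alpha\,\Rad(\lfloor T/q^2\rfloor,\F)\gtrsim\sqrt{T\log T}$. Since $T\alpha^2=O(\sqrt T)$, Lemma~\ref{lem:sq}(a) finishes the proof.
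\end{proof}

\section{Conclusions}
For the class of all bounded Lipschitz functions on any metric space, advance knowledge of the examples improves the minimax regret by at most a universal constant. This holds even though the common value is not determined by fat-shattering dimensions. The proof uses closure under maxima and minima, and the freedom to re-interpolate a function inside any region.

Our theorem compares worst cases over a known space, and it makes no claim about individual sequences. The constant is large, and the learner of Lemma~\ref{lem:learner} is not efficient. We leave open whether an efficient learner can achieve the same guarantee on all finite metric spaces.

\begin{thebibliography}{99}\small
\bibitem{AKT} M. Ajtai, J. Koml\'os, and G. Tusn\'ady. On optimal matchings. \emph{Combinatorica}, 1984.
\bibitem{AST} L. Ambrosio, F. Stra, and D. Trevisan. A PDE approach to a 2-dimensional matching problem. \emph{Probab. Theory Related Fields}, 2019.
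\bibitem{BKM} S. Ben-David, E. Kushilevitz, and Y. Mansour. Online learning versus offline learning. \emph{Machine Learning}, 1997.
\bibitem{BPS} S. Ben-David, D. P\'al, and S. Shalev-Shwartz. Agnostic online learning. \emph{COLT}, 2009.
\bibitem{BDR} A. Block, Y. Dagan, and A. Rakhlin. Majorizing measures, sequential complexities, and online learning. \emph{COLT}, 2021.
\bibitem{BL} S. Bobkov and M. Ledoux. A simple Fourier analytic proof of the AKT optimal matching theorem. arXiv:1909.06193, 2019.
\bibitem{CGGG} N. Cesa-Bianchi, P. Gaillard, C. Gentile, and S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. \emph{COLT}, 2017.
\bibitem{CL99} N. Cesa-Bianchi and G. Lugosi. Minimax regret under log loss for general classes of experts. \emph{COLT}, 1999.
\bibitem{CL06} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
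\bibitem{FRS} D. Foster, A. Rakhlin, and K. Sridharan. ZigZag: A new approach to adaptive online learning. \emph{COLT}, 2017.
\bibitem{GG} P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. \emph{COLT}, 2015.
\bibitem{HRS} N. Haghtalab, T. Roughgarden, and A. Shetty. Smoothed analysis with adaptive adversaries. \emph{FOCS}, 2021.
\bibitem{HMS} S. Hanneke, S. Moran, and J. Shafer. A trichotomy for transductive online learning. \emph{NeurIPS}, 2023.
\bibitem{HM} E. Hazan and N. Megiddo. Online learning with prior knowledge. \emph{COLT}, 2007.
\bibitem{KT} A. Kolmogorov and V. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk}, 1959.
\bibitem{LGW} P. Liautaud, P. Gaillard, and O. Wintenberger. Minimax-optimal and locally-adaptive online nonparametric regression. \emph{ALT}, 2025.
\bibitem{LS} R. Livni and S. Singla. Adversarial online classification with a preview. arXiv:2608.29503, 2026.
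\bibitem{NS} A. Naor and G. Schechtman. Planar earthmover is not in $L_1$. \emph{SIAM J. Comput.}, 2007.
\bibitem{RSS} A. Rakhlin, O. Shamir, and K. Sridharan. Relax and localize: From value to algorithms. arXiv:1204.0870, 2012.
\bibitem{RS} A. Rakhlin and K. Sridharan. Online nonparametric regression. \emph{COLT}, 2014.
\bibitem{RSTa} A. Rakhlin, K. Sridharan, and A. Tewari. Online learning via sequential complexities. \emph{JMLR}, 2015.
\bibitem{RSTb} A. Rakhlin, K. Sridharan, and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. \emph{Probab. Theory Related Fields}, 2015.
\bibitem{RT} V. Raman and A. Tewari. Online classification with predictions. \emph{NeurIPS}, 2024.
\bibitem{RXZ} V. Raman, S. Xie, and S. Zhou. Transductive and learning-augmented online regression. arXiv:2510.03917, 2025.
\bibitem{RZ} D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}, 2016.
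\bibitem{Stein} E. Stein. \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.
\bibitem{VSGR} S. Voitovych, A. Shetty, N. Golowich, and A. Rakhlin. Learning with simulators: No regret in a computationally bounded world. arXiv:2606.13576, 2026.
\end{thebibliography}
\end{document}
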